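# The additive approximation threshold of element-connectivity augmentation with {0,1,k}-requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Element-Connectivity Augmentation (Element-CA) one adds as few edges as possible to a graph so as to meet given element-connectivity requirements $r(u,v)$. The problem is NP-hard already for $r(u,v)\in\{0,2\}$, and the known algorithms guarantee a constant ratio. We ask how many edges *beyond* the optimum a polynomial time algorithm must use.

For requirements in $\{0,1,k\}$ with a fixed $k\ge 2$, the answer is essentially the square root of the optimum. We give a polynomial time algorithm that, for $r(u,v)\in\{0,1,k\}$, adds at most $\mathrm{opt}+O(\sqrt{\mathrm{opt}}+k)$ edges. For every fixed $k\ge2$ and $\varepsilon>0$, we show that it is NP-hard to guarantee $\mathrm{opt}+O(\mathrm{opt}^{1/2-\varepsilon})$. Both results also hold for augmenting the edge-connectivity of a hypergraph by ordinary edges, with the same requirements. They further hold for augmenting the node-connectivity of a connected graph with requirements at most 2.

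## 1. INTRODUCTION

### 1.1 Problem statement

For an undirected graph $G=(V,E)$ and $S\subseteq V$, write $\lambda^S_G(u,v)$ for the largest size of a family of $uv$-paths that uses each edge, and each node of $S-\{u,v\}$, at most once.

**Connectivity Augmentation (CA)**

*Instance:* $G$, $S$, and integer requirements $r(u,v)\ge0$.

*Objective:* Add as few edges as possible to $G$, parallel edges allowed, so that $\lambda^S(u,v)\ge r(u,v)$ for every pair.

In **Element-CA** only pairs of nodes outside $S$ have positive requirements. In **Node-CA** we have $S=V$. In **Hypergraph Edge-CA** one adds ordinary edges to a hypergraph to meet edge-connectivity requirements; this is Element-CA on the incidence graph.

All three problems are NP-hard for connected inputs with $r(u,v)\in\{0,2\}$ [Nagamochi and Ishii 2003; Cosh et al. 2010]. For Element-CA, [Nutov 2009] obtained ratio $7/4$ in general and $3/2$ for $r(u,v)\in\{0,1,2\}$, and announced $3/2$ for $r(u,v)\in\{0,k\}$. Ratio $3/2$ for all requirements appears in [Nutov 2020]. For Node-CA on connected graphs with $r(u,v)\in\{0,2\}$, the ratio $3/2$ of [Nagamochi and Ishii 2003] was improved to $4/3$ in [Nagamochi 2005].

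These guarantees allow $\Theta(\mathrm{opt})$ superfluous edges, whereas NP-hardness only says that one superfluous edge cannot always be avoided. We therefore ask:

> What is the smallest *additive* error that can be guaranteed in polynomial time?

We know of no earlier work on this question for these problems. We determine the exponent of the error for the two requirement types singled out in [Nutov 2009], when $k$ is fixed.

A set $X$ *divides* a set, or a pair, if it contains some but not all of its elements. For an edge set $F$, let $d_F(X)$ be the number of edges divided by $X$, and let $\deg_F(v)$ be the degree of $v$. Functions on nodes are extended to sets by summation.

### 1.2 Our results

**THEOREM 1.1.**

*(i) For Element-CA and Hypergraph Edge-CA with $r(u,v)\in\{0,1,k\}$, a solution of size $\mathrm{opt}+O(\sqrt{\mathrm{opt}}+k)$ can be computed in polynomial time.*

*(ii) For Node-CA on a connected graph with $r(u,v)\in\{0,1,2\}$, a solution of size $\mathrm{opt}+O(\sqrt{\mathrm{opt}})$ can be computed in polynomial time.*

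Here $k$ is part of the input and the hidden constants are absolute. The proof is carried out for set functions. A *connectivity function* is an integer valued $b$ on $2^V$ with $b(\emptyset)=0$, $b(X)=b(V-X)$, and

$$b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y). \tag{1}$$

Such a function is nonnegative and also satisfies

$$b(X)+b(Y)\ge b(X-Y)+b(Y-X). \tag{2}$$

**DEFINITION 1.1.** Let $b$ be a connectivity function and $k$ a positive integer, and let some node pairs be designated as *demands*. The associated *$(b,k)$-function* is $p(X)=\max\{k-b(X),0\}$ if $X$ divides a demand, and $p(X)=0$ otherwise.

Call $X$ *positive* if $p(X)>0$. A $(b,k)$-function is symmetric. It is also *skew-supermodular*, meaning that any two positive sets satisfy at least one of

$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y),\qquad p(X)+p(Y)\le p(X-Y)+p(Y-X). \tag{3}$$

An edge set $F$ *covers* $p$ if $d_F\ge p$, and $\mathrm{opt}(p)$ is the least size of a cover. A *transversal* of $p$ is a function $g:V\to Z_+$ with $g(X)\ge p(X)$ for all $X$. The residual function $p^M=\max\{p-d_M,0\}$ of an edge set $M$ is a $(b+d_M,k)$-function.

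**DEFINITION 1.2.** Given a transversal $g$ of $p$, an edge set $M$ is a *splitting* if $g-\deg_M$ is a transversal of $p^M$.

Equivalently, $\deg_M\le g$ and every set $X$ spans at most $(g(X)-p(X))/2$ edges of $M$. So subsets of splittings are splittings. Phase 1 of the Legal Pairs Algorithm of [Nutov 2009] computes an inclusion-maximal splitting. We use the following facts.

**LEMMA 1.2** ([Nutov 2009, Lemmas 1.2 and 3.2, Theorem 1.3]). *Let $g$ be a minimal transversal of a symmetric skew-supermodular function $p$.*

*(i) $g(V)\le 2\,\mathrm{opt}(p)$, and some optimal cover has all its endnodes in the support of $g$.*

*(ii) Let $M$ be a maximal splitting and $T$ the support of $g-\deg_M$. Then $p^M$ and $g-\deg_M$ are $0,1$-valued. Every subset of $T$ of size 1 or 2 has the form $X\cap T$ with $p^M(X)=1$.*

For a $(b,k)$-function, all but $O(k)$ nodes of $T$ are arranged in a rigid way.

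**THEOREM 1.3.** *Let $p$ be a $(b,k)$-function, let $g,M,T$ be as in Lemma 1.2, and assume $|T|\ge3k+4$. Then there are at least $|T|-3k$ pairwise disjoint sets $X_i$ such that for all $i\neq j$,*

$$|X_i\cap T|=1,\qquad p(X_i)=1,\qquad d_M(X_i)=0,\qquad b(X_i)=b(X_i\cup X_j)=k-1.$$

Three such sets decompose the whole instance. This leaves a problem of grouping integers whose absolute values sum to $O(\mathrm{opt})$. These integers take only $O(\sqrt{\mathrm{opt}})$ distinct values, which leads to the next theorem.

**THEOREM 1.4.** *Let $p$ be a $(b,k)$-function, where $b$ is given by an evaluation oracle. A cover of $p$ of size $\mathrm{opt}(p)+O(\sqrt{\mathrm{opt}(p)}+k)$ can be computed in polynomial time.*

Unless P = NP, no such bound holds for arbitrary skew-supermodular functions, since that problem is APX-hard even in the $0,1$-valued case [Nutov 2009, Theorem 1.4]. Our last theorem shows that the exponent $1/2$ is best possible.

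**THEOREM 1.5.** *Fix $k\ge2$ and $\varepsilon>0$. Unless P = NP, no polynomial time algorithm guarantees size $\mathrm{opt}+O(\mathrm{opt}^{1/2-\varepsilon})$ for Element-CA, or for Hypergraph Edge-CA, with $r(u,v)\in\{0,k\}$. The same holds for Node-CA on trees with $r(u,v)\in\{0,2\}$.*

Sections 2, 3, 4 and 5 prove Theorems 1.3, 1.4, 1.1 and 1.5, in this order.

### 1.3 Related work

*Augmentation.* The case $S=\emptyset$ is polynomial [Frank 1992]. Our treatment of requirements equal to 1 follows the idea of Frank's elimination of marginal components. Hypergraph Edge-CA is polynomial for uniform requirements [Bang-Jensen and Jackson 1999; Benczúr and Frank 1999].

The situation in which splitting-off gets stuck was studied further in [Bernáth and Király 2012], where the leftover for hypergraphs is bounded in terms of the rank. The rank can be of order opt. A statement related to Theorem 1.3 was announced without proof in [Nutov 2009, Theorem 4.12]; see the remark in Section 2. The decomposition in Section 3.1 is a version of the *anemones* of matroid connectivity theory [Aikin and Oxley 2008].

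*Packing.* The link between these augmentation problems and number packing comes from the NP-hardness proofs of [Nagamochi and Ishii 2003] and [Cosh et al. 2010], and our gadgets are of the same kind. We show that a packing problem also governs the upper bound. We solve that problem by rounding a basic solution of a configuration LP, as in [Karmarkar and Karp 1982].

Progression-free sets are a known device for keeping parts of a reduction from interacting; see [Dell and van Melkebeek 2014] and, for bin packing, [Bringmann et al. 2026]. Bin packing itself has a much smaller additive error than our problems. It is $O(\log\mathrm{opt})$ by [Hoberg and Rothvoss 2017], and hardness $\Omega(\log^*\mathrm{opt})$ is shown in [Doron-Arad 2026].

## 2. PROOF OF THEOREM 1.3

Put $c=b+d_M$. In this section "positive" refers to $p^M$, and the *trace* of a set is its intersection with $T$. By Lemma 1.2(ii), a set $X$ that divides a demand has $c(X)\ge k-1$, with equality exactly when $X$ is positive. Positive sets have nonempty trace.

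By (3), two positive sets $X,Y$ obey the following rules.

- If the trace of $Y$ is contained in that of $X$, then $X\cup Y$ is positive.
- If their traces are disjoint, then $X-Y$ is positive.

Take the nodes $i\in T$ one at a time. Let $X_i$ be the union of all positive sets with trace $\{i\}$ in the current groundset. By the first rule $X_i$ is positive. Shrink it to a single node, again called $i$. By the two rules, every subset of $T$ of size 1 or 2 remains the trace of a positive set. At the end the sets $X_i$ are disjoint, and

$$\{i\}\text{ is the only positive set with trace }\{i\}. \tag{4}$$

We continue in the shrunk groundset. Let $\mu(i)$ be the minimum of $c$ over the sets with trace $\{i\}$, so $0\le\mu(i)\le k-1$. Call $i$ *light* if this minimum is attained by a set $U_i\ne\{i\}$, and *heavy* otherwise.

Let $i$ be light. By (4), $U_i$ is not positive, so it divides no demand. The set $\{i\}$ does divide some demand $ii'$. Hence $i'\in U_i-T$.

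**CLAIM 2.1.** *If $j$ is light and $\mu(i)\ge\mu(j)$, where $i\ne j$, then every positive set $X$ with trace $\{i,j\}$ contains $j'$.*

*Proof.* Otherwise $U_j-X$ divides the demand $jj'$ and has empty trace, so $c(U_j-X)\ge k$. The set $X-U_j$ has trace $\{i\}$. Now (2) gives $(k-1)+\mu(j)\ge\mu(i)+k$, a contradiction. □

**CLAIM 2.2.** *At most $3k$ nodes are light.*

*Proof.* Otherwise four light nodes $i,j,l,m$ have the same value of $\mu$. Take positive sets $X,Y,Y'$ with traces $\{i,j\}$, $\{i,l\}$, $\{l,m\}$. By the second rule we may assume $X\cap Y'=\emptyset$.

Claim 2.1 gives $i'\in X\cap Y$ and $l'\in Y\cap Y'\subseteq Y-X$. By (4), neither $X\cap Y$ nor $Y-X$ is positive. This contradicts (3). □

So there are at least four heavy nodes. If $j$ is heavy, then $c(\{j\})=k-1$, and every other set with trace $\{j\}$ has $c\ge k$.

Let $i,j,l,m$ be heavy, and let $X,Y,Y'$ be any positive sets with traces $\{i,j\}$, $\{i,l\}$, $\{l,m\}$. By (2), $c(X-Y)+c(Y-X)\le2k-2$, which forces $X-Y=\{j\}$. In the same way $Y-Y'=\{i\}$. Therefore $X-Y'=\{i,j\}$, and this set is positive by the second rule. Thus $c(\{i,j\})=k-1$ for all distinct heavy $i,j$.

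It follows that $c$ satisfies (2) with equality for the sets $\{i,j\}$ and $\{i,l\}$. Hence so does $d_M$, which means that no edge of $M$ joins $i$ to a node outside $\{i,j,l\}$. The heavy nodes $j,l$ can be chosen to avoid any given node, so $d_M(\{i\})=0$.

The sets $X_i$ with $i$ heavy therefore have all the required properties. □

*Remark.* Light nodes do occur. Let $k\ge3$ and take nodes $u_i,v_i$ with demands $u_iv_i$, for $1\le i\le k$. Join $u_i$ to $v_i$ by $k-i$ edges. For $i<k$, add the hyperedge $\{v_i\}\cup\{u_j,v_j:j>i\}$.

Then $p\le1$, and the indicator of $\{u_1,\dots,u_k,v_k\}$ is a minimal transversal. The sets $\{u_i,v_i,u_j\}$ for $i<j$, the sets $\{u_i,v_i,v_k\}$ for $i<k$, and $\{v_{k-1},u_k,v_k\}$ are all positive. So no pair can be split off. Yet a single hyperedge separates $u_1$ from $u_2$. The assertion in [Nutov 2009, Theorem 4.12] that all remaining nodes are pairwise $(k-1)$-connected therefore needs exceptions.

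## 3. PROOF OF THEOREM 1.4

We will shrink three of the sets from Theorem 1.3 to single nodes. Accordingly, in Sections 3.1–3.4, $p$ is a $(b,k)$-function on a disjoint union $W\cup Z$, where $Z=\{z_1,z_2,z_3\}$ and

$$b(\{z_i\})=b(\{z_i,z_j\})=k-1\qquad(i\ne j). \tag{5}$$

### 3.1 Atoms

Suppose $z_i\in X$ and $z_j\notin X$. Applying (1) and (2) to $X$ and $\{z_i,z_j\}$ gives $b(X+z_j)\le b(X)$ and $b(X-z_i)\le b(X)$. For $Y\subseteq W$ it follows that

$$b(Y+z_i)\ge b(Y+z_i+z_j)\ge b(Y+z_j)\ge b(Y).$$

Hence $b(Y\cup Z')$ has the same value for all nonempty proper subsets $Z'$ of $Z$. Denote this value by $k-1+\beta(Y)$.

Then $\beta$ is a connectivity function on $W$. Its zero sets are closed under union, intersection and complement in $W$. The minimal nonempty zero sets therefore partition $W$, and we call them *atoms*.

**CLAIM 3.1.** *Let $U$ be a union of atoms and let $Y\subseteq W$. Then $b(U)\le k-1$, and*

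$$b(Y)\ \ge\ b(Y\cap U)+(\text{number of atoms outside }U\text{ that }Y\text{ divides}). \tag{6}$$

*Proof.* We have $b(U)\le b(U+z_1)=k-1$.

For a zero set $A$ and any $X\subseteq W$, two applications of (1) give

$$\beta(X)\ge\beta(X\cap A)+\beta(X\cup A)\ge\beta(X\cap A)+\beta(X-A).$$

So $\beta(X)$ is at least the number of atoms that $X$ divides. Finally, (1) for $Y$ and $U+z_1$ gives $b(Y)\ge b(Y\cap U)+\beta(Y\cup U)$. □

A union of atoms $U$ is *full* if $b(U)=k-1$.

Call $h:W\to Z_+$ *admissible* if $h(Y)\ge p(Y)$ for every subset $Y$ of an atom. Fix an admissible $h$, and think of each node $v$ as having $h(v)$ *ports* for new edges. We classify the atoms as follows.

- A *filler* is an atom that divides no demand and has $h(A)=1$.
- Every other atom with $h(A)\ge1$ is a *main* atom.
- A *connector* is a main atom that divides no demand and has $h(A)=2$.

An atom that divides a demand has $h(A)\ge k-b(A)\ge1$, so it is main. The same inequality shows that a main atom with $h(A)=1$ is full.

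The *weight* of a main atom is $w(A)=2-h(A)$. Let $n$ be the number of main atoms, $D$ their total weight, and $\varphi$ the number of fillers. Then

$$h(W)=2n+\varphi-D. \tag{7}$$

Let $v$ be a node of an atom $A$, with $h(v)\ge1$. Another atom $P$ *helps* $v$ if

$$h(Y)+b(Y\cup P)\ge k+1\quad\text{for every }Y\subseteq A\text{ that contains }v\text{ and divides a demand}. \tag{8}$$

**CLAIM 3.2.** *If $A,P$ are distinct fillers with $b(A)=b(P)$, then $P$ helps the node $v\in A$ with $h(v)=1$.*

*Proof.* Let $Y$ be as in (8). A demand divided by $Y$ lies inside $A$, so $A-Y$ also divides it. Since $h(A-Y)=0$, we have $b(A-Y)\ge k$. By (2), $b(Y\cup P)+b(A)\ge b(P)+b(A-Y)$, so $b(Y\cup P)\ge k$. □

Consider an edge set $F$ that becomes a forest, without loops or parallel edges, when the atoms are shrunk. For an edge $e$ at an atom $A$, the *branch* of $e$ is the subtree that $e$ separates from $A$. Say that $e$ is *good* for $A$ if its branch contains a node of $Z$ or a full set.

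**LEMMA 3.3.** *Such an edge set $F$ covers $p$ if both of the following hold.*

*(a) The two nodes of each demand lie in the same tree of the shrunk forest.*

*(b) For each atom $A$, one can mark $h(v)$ edges at every $v\in A$ so that all marked edges except at most one are good for $A$. If there is an exceptional edge, with endnode $v\in A$, then its branch contains an atom that helps $v$.*

*Proof.* Let $Y$ be positive. If $Y$ divides $Z$, then $b(Y)=k-1+\beta(Y\cap W)$. So $p(Y)=1$ and $Y$ divides no atom, and (a) gives $d_F(Y)\ge1$.

By symmetry we may now assume $Y\subseteq W$. If $Y$ contains a full set, then (6) again shows that $p(Y)=1$ and that $Y$ divides no atom, and (a) applies. So assume that $Y$ contains no full set.

Choose a demand $uu'$ with $u\in Y$ and $u'\notin Y$. Let $A$ be the atom of $u$, and put $Y_0=Y\cap A$. There are $h(Y_0)$ marked edges at $Y_0$, and their branches are disjoint.

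Suppose the branch of such an edge $e$ is not contained in $Y$. Then $Y$ divides $e$, or an edge of the branch, or an atom of the branch. This applies in particular to every good edge. If it applies to all $h(Y_0)$ edges, then (6) with $U=A$ gives

$$b(Y)+d_F(Y)\ge b(Y_0)+h(Y_0)\ge k.$$

Otherwise the exceptional edge has its endnode $v$ in $Y_0$, and $Y$ contains its branch. That branch contains an atom $P$ that helps $v$. Now (6) with $U=A\cup P$, together with (8), gives

$$b(Y)+d_F(Y)\ge b(Y_0\cup P)+h(Y_0)-1\ge k. \qquad\square$$

### 3.2 From plans to covers

The demands define a graph on the main atoms and the nodes of $Z$. A *class* is a component of this graph that avoids $Z$ and is not a single connector. Its weight is the sum of the weights of its atoms.

A *tail* of a class $Q$ is a sequence of distinct atoms $P_0,\dots,P_m$, $m\ge1$, such that:

- $P_0$ is a filler, $P_1,\dots,P_{m-1}$ are connectors, and $P_m$ belongs to $Q$;
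- each $P_{i-1}$ helps some node $v_i\in P_i$.

For a set $\mathcal B$ of classes, let $w_{\mathcal B}(Q)=w(Q)+1$ if $Q\in\mathcal B$, and $w_{\mathcal B}(Q)=w(Q)$ otherwise.

**DEFINITION 3.1.** A *plan* consists of a set $\mathcal B$ of classes with pairwise disjoint tails, and pairwise disjoint sets of classes $\mathcal G_1,\dots,\mathcal G_t$, called *groups*, such that

$$w_{\mathcal B}(\mathcal G_j)\ge2\ \text{ for all }j,\qquad \sum_j w_{\mathcal B}(\mathcal G_j)\le D+|\mathcal B|.$$

The *value* of the plan is $t-|\mathcal B|/2$.

If $D\ge0$, there is an *empty plan*, with no tails and no groups.

**LEMMA 3.4.** *Assume $n\ge1$. From a plan of value $s$ one can construct a cover of $p$ that has exactly one edge at each $z_i$ and has size at most $n+\varphi/2-s+k/2+3$.*

*Proof.* For every tail and every $i$, join a port at $v_i$ to the remaining port of $P_{i-1}$. Call a main atom a *piece* unless it is a connector on a tail. Let $h'(A)$ be the number of ports of a piece $A$ that are still unused.

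We claim that $h'(A)\ge1$, and that if $h'(A)=1$, then $A$ together with its tail, if any, contains a full set. We already know this when no tail ends at $A$. Suppose a tail ends with $P,A$.

- If $A$ divides no demand, then $h(A)\ge3$, so $h'(A)\ge2$.
- Otherwise (8) with $Y=A$ gives $h'(A)\ge k-b(A\cup P)$. The claim follows because $b(A\cup P)\le k-1$.

Recall that any $q\ge2$ positive integers with sum $2q-2$ are the degrees of a tree. The pieces of a group satisfy $\sum(2-h'(A))\ge2$. So they can be joined by a tree in which each $A$ has degree at least $h'(A)$. Place the edges of this tree so that all ports are used.

The pieces outside the groups satisfy $\sum(2-h'(A))\ge0$, by the last inequality of Definition 3.1. If there are no such pieces, cancel one group. Join these pieces and $Z$ by a tree in the same manner, with $z_1,z_2,z_3$ as leaves.

Pair up the unused fillers that have equal $b$-values, and join the two ports of each pair. At most $k$ fillers remain. Join the port of each of them, by an additional edge, to a piece of the tree that contains $Z$.

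Condition (a) of Lemma 3.3 holds by construction. For (b), mark the edges at the ports. Every leaf of a tree on pieces is in $Z$ or, together with its tail, contains a full set. So a marked edge is good, with two possible exceptions: the edge from $P_i$ to $P_{i-1}$ on a tail, and the edge of a filler pair. The definition of a tail and Claim 3.2 supply the required help. Thus the edges cover $p$.

The tails and the trees have at most $n+|\mathcal B|-t+3$ edges in total. The fillers outside the tails account for at most $(\varphi-|\mathcal B|+k)/2$ more. The sum is the stated bound. □

### 3.3 From covers to plans

**LEMMA 3.5.** *If $h$ is a minimal admissible function and $D\ge0$, then some plan has value at least $n+\varphi/2-\mathrm{opt}(p)-1$.*

*Proof.* Let $H$ be the support of $h$. By (6), a positive subset of $W$ meets some atom in a positive set. So $H\cup Z$ meets every positive set, and it supports a minimal transversal. By Lemma 1.2(i), some optimal cover $F$ has all its endnodes in $H\cup Z$.

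Call a subset $Y$ of an atom *tight* if $h(Y)=p(Y)>0$. By minimality, each $v\in H$ lies in a tight set. Two tight sets containing $v$ cannot satisfy the second inequality of (3). So they satisfy the first, and their union is tight.

Hence $v$ lies in a unique maximal tight set $Y_v$, and these sets induce a partition of $H$. Since $\deg_F(Y_v)\ge p(Y_v)=h(Y_v)$, every atom $A$ satisfies

$$\deg_F(A)\ge h(A),\ \text{ and equality implies }\deg_F(Y_v)=h(Y_v)\text{ for all }v\in A\cap H. \tag{9}$$

View $F$ as a multigraph on the main atoms, the fillers and $Z$. A component $C$ with $n_C$ main atoms, $\varphi_C$ fillers and $m_C$ edges *saves* $n_C+\varphi_C/2-m_C$. The savings sum to

$$s^*=n+\varphi/2-\mathrm{opt}(p).$$

If $s^*\le0$, the empty plan suffices. So assume $s^*>0$.

Let $C$ have positive saving. Then $C$ is a tree that avoids $Z$ and has $\varphi_C\le1$, and it saves $1-\varphi_C/2$. The union of its atoms has $b\le k-1$ and $d_F=0$, so it divides no demand. Hence the main atoms of $C$, other than connectors, form a set $\mathcal G_C$ of whole classes. By (9),

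$$0\le 2m_C-h(C)=w(\mathcal G_C)+\varphi_C-2. \tag{10}$$

We make $\mathcal G_C$ a group. Its contribution $s_C$ to the value of the plan will be at least the saving of $C$.

If $w(\mathcal G_C)\ge2$, we use no tail and put $s_C=1$.

Otherwise $w(\mathcal G_C)=\varphi_C=1$, and (9) holds with equality for all atoms of $C$. Walk along $C$ from its filler $P_0$, through connectors $P_1,P_2,\dots$, to the first subsequent atom $P_m$ that is not a connector. Let $v_i\in P_i$ be the endnode of the edge coming from $P_{i-1}$.

We claim that some $P_j$ with $j<i$ helps $v_i$. Put $Y=Y_{v_i}$ and $U=P_0\cup\dots\cup P_{i-1}$. The set $Y$ divides a demand and $U$ divides none, so $Y\cup U$ divides a demand. The only edge leaving $U$ ends in $Y$, so (9) gives

$$d_F(Y\cup U)\le h(Y)-1=k-b(Y)-1.$$

Since $F$ is a cover, $b(Y\cup U)>b(Y)$. By submodularity, $b(Y\cup P_j)>b(Y)$ for some $j<i$. By submodularity again, $b(Y'\cup P_j)>b(Y')$ for all $Y'\subseteq Y$.

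This proves (8) for the tight sets containing $v_i$. Any other set $Y'$ in (8) has $h(Y')+b(Y')\ge k+1$, and $b(Y'\cup P_j)\ge b(Y')$ by (6). The claim follows.

Applying the claim repeatedly, starting from $P_m$, gives a tail inside $C$ for the class of $P_m$. Put this class in $\mathcal B$. Then $w_{\mathcal B}(\mathcal G_C)=2$, and we put $s_C=1/2$.

It remains to satisfy the bound on the total weight. Let $x_C=w(\mathcal G_C)-2s_C$. In both cases (10) gives $0\le x_C\le2m_C-h(C)$. By (9) and (7),

$$\sum_C x_C\le2|F|-h(W)=D-2s^*.$$

We have $\sum_C s_C\ge s^*$. Discard groups, with their tails, until $s^*-1<\sum s_C\le s^*$. The remaining groups satisfy

$$\sum w(\mathcal G_C)=\sum(2s_C+x_C)\le D.$$

So they form a plan, and its value exceeds $s^*-1$. □

### 3.4 Computing a plan

**LEMMA 3.6.** *Let $D\ge0$ and $h(W)\le N$. A plan whose value is within $O(\sqrt N)$ of the maximum can be found in time polynomial in $N$ and $|W|$.*

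*Proof.* The absolute values of the class weights sum to at most $N$. So there are $O(\sqrt N)$ distinct weights. Let $\Lambda$ consist of these weights and their successors, and let $n_a$ be the number of classes of weight $a$.

Build a network whose nodes are the fillers, the connectors and the classes, each of capacity 1. The fillers are the sources. A filler or connector has an arc to every connector or class containing a node that it helps. Each class of weight $a$ has an arc to a sink $\tau_a$.

Let $\mathcal Y$ be the polytope of the vectors $y$ of amounts that a fractional flow can deliver to the sinks; put $y_a=0$ if there is no sink $\tau_a$. If $y\in\mathcal Y$, then flow integrality gives disjoint tails for $\lfloor y_a\rfloor$ classes of weight $a$, for all $a$ simultaneously.

A *pattern* is a vector $\pi\in Z_+^\Lambda$ with $\sum_a\pi_a\le N$ and $w(\pi):=\sum_a a\pi_a\ge2$. Every plan gives a solution of the same value to the linear program

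$$\begin{aligned}
\max\ \ &\textstyle\sum_\pi x_\pi-\frac12\sum_a y_a\\
\text{s.t.}\ \ &\textstyle\sum_\pi\pi_a x_\pi\le n_a-y_a+y_{a-1}\qquad(a\in\Lambda),\\
&\textstyle\sum_\pi w(\pi)x_\pi\le D+\sum_a y_a,\\
&x\ge0,\quad y\in\mathcal Y.
\end{aligned}$$

Conversely, every integral solution gives a plan of the same value.

Patterns correspond to paths in an acyclic digraph of polynomial size, whose nodes record the number and the total weight of the elements chosen so far. Replacing $x$ by a flow in this digraph, we can solve the program in polynomial time.

Fix the optimal $y$, and pass to a basic optimal $x$. It has at most $|\Lambda|+1$ nonzero entries. Round $x$ and $y$ down, which loses at most $|\Lambda|+1$ in value.

The constraints indexed by $\Lambda$ still hold, because both sides are now integers and each right-hand side dropped by less than 1. The weight constraint is violated by at most $|\Lambda|$. Deleting at most $|\Lambda|$ groups restores it. □

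### 3.5 The algorithm

Now let $p$ be any $(b,k)$-function on $V$.

1. Compute a minimal transversal $g$, a maximal splitting $M$, and the set $T$. Put $N=g(V)$. If $|T|<6k+4+\sqrt N$, return $M$ together with a tree on $T$.
2. Among the sets of Theorem 1.3, let $X_1,X_2,X_3$ be three that span the fewest edges of $M$. Let $M_0$ be the set of edges they span, and let $M-M_0=\{e_1,\dots,e_m\}$. Shrink each $X_i$ to a node $z_i$.
3. For $0\le j\le m$, let $p_j$ be the residual function of $E_j=\{e_1,\dots,e_j\}$ on the shrunk groundset. Let $h_j$ be the restriction of $g-\deg_{E_j}$ to $W$. Let $D_j$ be the total weight of the main atoms for $p_j,h_j$.
4. If $D_0<0$, take the first $j$ with $D_j\ge0$. Let $F$ be $E_j$ together with the cover of $p_j$ obtained from the empty plan.
5. If $D_0\ge0$, decrease $h_0$ to a minimal admissible function. Let $F$ be the cover of $p_0$ obtained from the plan of Lemma 3.6.
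6. Move the edge of $F$ at each $z_i$ to the node of $T\cap X_i$, and return $F+M_0$.

In Step 1 the tree covers $p^M$, since $p^M\le1$ and its positive sets divide $T$. The output has at most $(N+|T|)/2$ edges, which is within the bound because $N\le2\,\mathrm{opt}(p)$.

Assume that the algorithm continues. There are at least $\sqrt N$ sets in Theorem 1.3 and $|M|\le N/2$, so $|M_0|\le\frac32\sqrt N$. All the edges $e_j$ lie in $W$, so (5) holds for each $p_j$. Each $h_j$ is admissible because $E_j$ is a splitting.

Let $X$ be a set of Theorem 1.3 other than $X_1,X_2,X_3$. For every $j$, it is a union of atoms and divides a demand, so it contains a main atom. In particular $n\ge1$, as Lemma 3.4 requires.

For $j=m$ this main atom has weight 1, because $h_m(X)=1$. The atoms outside the sets of Theorem 1.3 have at most $3k$ ports in total. Hence

$$D_m\ge(|T|-3k-3)-3k>0,$$

and the index in Step 4 exists.

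*Step 4.* Passing from $j$ to $j+1$ merges at most two atoms and removes two ports. So $n+\varphi$ does not increase, and $\varphi$ drops by at most 2. By (7), $D=2(n+\varphi)-\varphi-h(W)$, and therefore $D_{j+1}\le D_j+4$. The chosen index thus has $D_j\le3$. Lemma 3.4 and (7) give

$$|F|\le j+\tfrac12\big(h_j(W)+3\big)+\tfrac k2+3\le \tfrac N2+\tfrac k2+5.$$

*Step 5.* Decreasing an admissible function does not decrease $D$. Indeed, a main atom that loses a port either gains weight or turns from a connector into a filler. So Lemmas 3.4–3.6 apply and give

$$|F|\le\mathrm{opt}(p_0)+O(\sqrt N+k).$$

Shrinking a cover of $p$ shows that $\mathrm{opt}(p_0)\le\mathrm{opt}(p)$.

In both cases $F$ covers $p_0$, and the output has the claimed size.

**CLAIM 3.7.** *The edge set returned in Step 6 covers $p$.*

*Proof.* Put $\sigma=d_{F+M_0}-p$. For $Y\subseteq X_i$ we have $d_{F+M_0}(Y)=d_M(Y)+|Y\cap T|\ge p(Y)$, so $\sigma(Y)\ge0$. Moreover $p(X_i)=1$ and $\sigma(X_i)=0$.

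Suppose $\sigma(X)<0$. Apply (3) to $X$ and $X_i$, together with (1) and (2) for $d_{F+M_0}$. This gives $\sigma(X\cup X_i)<0$ or $\sigma(X-X_i)<0$. Doing so for $i=1,2,3$ in turn yields a set with $\sigma<0$ that divides none of $X_1,X_2,X_3$. This is impossible, since $F$ covers $p_0$. □

For the running time, Step 1 is polynomial by [Nutov 2009], given the minimization oracle required there. That oracle amounts to submodular function minimizations, a constant number for each demand. The same method finds the sets of Section 2 and the atoms, and tests admissibility and (8). These minimizations take polynomial time [Grötschel et al. 1981]. If the algorithm passes Step 1, then $k\le|V|$ and $N\le k|V|\le|V|^2$, so the remaining steps are polynomial too. This proves Theorem 1.4. □

## 4. PROOF OF THEOREM 1.1

### 4.1 Element-CA and Hypergraph Edge-CA

Call the nodes of $V-S$ *terminals*. For a set $X$ of terminals, let $b(X)$ be the least number of edges and nodes of $S$ whose removal separates $X$ from the other terminals. This is a connectivity function, by the submodularity of mixed edge and node cuts [Fleischer et al. 2006].

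By [Nutov 2009, Section 4.1], an Element-CA instance has an optimal solution whose edges join terminals. When $r(u,v)\in\{0,k\}$, Menger's theorem says that such an edge set is feasible exactly when it covers the associated $(b,k)$-function. So Theorem 1.4 settles this case.

Now let $k\ge2$ and allow requirements equal to 1. Call a component of $G$ *live* if it contains a node of an unsatisfied requirement $k$. Let $I'$ be the instance formed by the live components and the unsatisfied requirements $k$.

Let $\hat G$ be obtained by shrinking all live components together to one node, and every other component to a node of its own. Let $J$ be a maximal set of pairs with requirement 1 that forms a forest on $\hat G$.

**CLAIM 4.1.** *We have $\mathrm{opt}\ge\mathrm{opt}(I')+|J|$. From a solution $F'$ of $I'$ on the terminals one can compute a solution of the original instance of size at most $|F'|+|J|$.*

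*Proof.* Let $F$ be an optimal solution on the terminals, and let $J'$ be a spanning forest of $F$ on $\hat G$. It connects every pair in $J$, so $|J'|\ge|J|$.

In $G+F$, shrink each non-live component to a terminal and contract the edges of $J'$. No two nodes of live components are identified, and no connectivity between live terminals decreases. Each shrunk node is either absorbed into a live terminal or becomes isolated. Thus $F-J'$ yields a solution of $I'$.

For the second statement, make $F'$ inclusion-minimal. Since $k\ge2$, none of its edges is a bridge of $G+F'$. If $uv,u'v'\in F'$ lie in different components of $G+F'$, replace them by $uu',vv'$. A path that used one of the old edges can be rerouted through the other component. So no connectivity decreases, and no edge of $F'$ becomes a bridge.

Repeat until all of $F'$ lies in one component. That component contains every live component of $G$. Adding $J$ then satisfies the requirements equal to 1. □

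Claim 4.1 preserves the additive error, which proves part (i) for Element-CA. A Hypergraph Edge-CA instance and the Element-CA instance on its incidence graph have the same solutions on the terminals [Nutov 2009, Proposition 4.4]. So part (i) holds for that problem too.

### 4.2 Node-CA on connected graphs

Since $G$ is connected, only requirements equal to 2 matter. Let $G'$ be obtained by subdividing every edge of $G$. An edge set $F$ on $V$ satisfies the requirement of $u,v$ exactly when no node $x\ne u,v$ separates them in $G'+F$.

Let $\mathcal T$ be the tree of blocks and cutnodes of $G'$. The *image* of a pair $u,v\in V$ is the closest pair of blocks in $\mathcal T$ such that one contains $u$ and the other contains $v$. The cutnodes on the path between these two blocks are exactly the nodes $x\ne u,v$ that separate $u$ from $v$ in $G'$.

For a cutnode $x$, the components of $G'-x$ correspond to those of $\mathcal T-x$. A pair joins two different components of $G'-x$ exactly when its image joins the corresponding components of $\mathcal T-x$.

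Consider Element-CA on $\mathcal T$, where $S$ is the set of cutnodes and the images of the required pairs have requirement 2. Every edge of $\mathcal T$ has an endnode in $S$, so only separations by nodes need to be checked. Hence $F$ is feasible for the Node-CA instance if and only if its image is feasible for this one.

Conversely, take a solution on the blocks. Replace each edge by an edge between two leaves of $\mathcal T$ whose tree path contains the old one. This preserves feasibility. Every leaf block contains a node of $V$ that is not a cutnode, so the new edges are images of edges on $V$.

The two instances therefore have the same optimum, and part (ii) follows from part (i). □

## 5. PROOF OF THEOREM 1.5

It suffices to treat $k=2$. For larger $k$, add $k-2$ nodes to $S$, each adjacent to all terminals. This raises $b$ by $k-2$ on every nonempty proper set of terminals. The set $S$ will be independent, so its nodes can also be read as hyperedges. We may assume $\varepsilon<1/2$.

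We reduce from the following problem, which is NP-complete even when the numbers are written in unary [Garey and Johnson 1979].

**Numerical Matching with Target Sums**

*Instance:* Positive integers $a_i,a_i',c_i$ for $1\le i\le m$, with $\sum(a_i+a_i')=\sum c_i$.

*Question:* Can they be partitioned into $m$ triples $(a_i,a'_j,c_l)$ with $a_i+a'_j=c_l$?

**Independent copies.** Let $q$ be one more than twice the largest number in the instance. Put $L=(mq)^{\lceil1/\varepsilon\rceil}$ and $K=2(L+1)q$. We may assume that $L$ is large. By [Behrend 1946], one can construct in time polynomial in $L$ a set $\Xi\subseteq\{1,\dots,L\}$ with $|\Xi|\ge L^{1-\varepsilon}$ in which $x+x'=2x''$ implies $x=x'=x''$.

For every $x\in\Xi$ and every $i$, create two *items* and one *bin*, of respective sizes

$$3K+xq+a_i,\qquad 4K+xq+a_i',\qquad 7K+2xq+c_i.$$

There are $B=m|\Xi|$ bins and $2B$ items. The bins and the items have the same total size, say $\Sigma$.

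**CLAIM 5.1.** *Suppose the sizes of some items sum to the size of the bin with indices $x,l$. Then these are two items, one of each kind, both with index $x$, and their numbers satisfy $a_i+a'_j=c_l$.*

*Proof.* The three kinds of sizes lie in the intervals $(3K,3.5K)$, $(4K,4.5K)$ and $(7K,8K)$. This forces one item of each kind. If their indices are $x'$ and $x''$, then

$$(x'+x''-2x)q=c_l-a_i-a_j'.$$

The right-hand side has absolute value less than $q$, so both sides vanish. Hence $x'=x''=x$. □

**The tree.** Let $G$ have a root $s$, and put $S=\{s\}$.

- An item of size $a$ is a child of $s$ with $a+2$ leaves attached. Each of these leaves has requirement 2 to that child.
- A bin of size $c$ is a set of $c+2$ leaves attached to $s$, with requirement 2 between any two of them.

Put $\rho=\Sigma+3B$. Then $G$ has $2\rho$ leaves, and $G-s$ has $\rho+B$ components.

**CLAIM 5.2.** *If the matching instance has a solution, then $\rho$ edges suffice, even for Node-CA.*

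*Proof.* Use the solution in every copy. For items of sizes $a,a'$ assigned to a bin of size $a+a'$, join a leaf of the first item to a leaf of the second. Match their other $a+a'+2$ leaves to the leaves of the bin. In total this is a perfect matching of the leaves of $G$, so it has $\rho$ edges.

Every item leaf now lies on a cycle with its parent. Any two leaves of a bin are joined by the path through $s$ and by a path that avoids $s$. □

**CLAIM 5.3.** *If the matching instance has no solution, then the optimum of Element-CA, and hence also that of Node-CA, is at least $\rho+|\Xi|/4$.*

*Proof.* Let $F$ be an optimal Element-CA solution with no edge at $s$, and write $|F|=\rho+\Delta$. Every leaf of $G$ is an endnode of an edge of $F$.

View $F$ as a multigraph on the $\rho+B$ components of $G-s$. At least $B-\Delta$ components of this multigraph are trees. Each bin lies within one component.

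For a component $C$, let $x_C\ge0$ be twice its number of edges minus the number of leaves of $G$ in it. Then $\sum_C x_C=2\Delta$. If $C$ is a tree, counting its nodes gives

$$x_C=\sum_{\text{bins in }C}(\text{size}+2)\ -\sum_{\text{items in }C}\text{size}\ -\ 2.$$

So every tree contains a bin. Since there are only $B$ bins, at most $\Delta$ trees contain more than one. At most $2\Delta$ trees have $x_C>0$. Hence at least $B-4\Delta$ bins are filled exactly, by pairwise disjoint sets of items.

If $4\Delta<|\Xi|$, then for some $x\in\Xi$ all $m$ bins with index $x$ are among them. By Claim 5.1 they give a solution of the matching instance, a contradiction. □

The construction has polynomial size, and $\rho=O(mqL^2)=O(L^{2+\varepsilon})$. Therefore

$$\rho^{1/2-\varepsilon}=O(L^{1-3\varepsilon/2})=o(|\Xi|).$$

An algorithm with additive error $O(\mathrm{opt}^{1/2-\varepsilon})$ would distinguish the cases of Claims 5.2 and 5.3. This proves Theorem 1.5. □

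## 6. OPEN PROBLEMS

Our algorithm allows only one requirement value greater than 1. Is additive error $O(\sqrt{\mathrm{opt}})$ attainable for Element-CA whenever the maximum requirement is fixed? The first case left open is $r(u,v)\in\{0,2,3\}$.

The term $O(k)$ in Theorem 1.1 comes from the light nodes and the unpaired fillers. We do not know whether it can be removed.

Finally, we do not know whether Theorem 1.1(ii) extends to disconnected graphs.
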